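# Effort and Uncertain Evidence: Completeness and Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bjorndahl and Özgün axiomatized knowledge, evidence entailment, and knowability over evidence interaction models, in which the interpretation of a piece of evidence varies from world to world. They left the addition of the effort modality to further work. We extend their completeness theorem to the language with effort, over the same class of models. Their system, together with $\mathsf{S4}$ for effort and one finitary rule with a fresh-variable side condition, is sound and strongly complete. No finite set of axiom schemes suffices if modus ponens and necessitation are the only rules. We also prove that the logic is decidable, and that it has no primitive recursive decision procedure, even without the knowability modality.

## 1 Introduction

Someone who is dissatisfied with a thermometer reading can take another one, or switch to a better instrument. Such effort may rule out possibilities. It may also change what her evidence entails without ruling out anything that she previously considered possible. The *evidence interaction models* of Bjorndahl and Özgün [4] represent both effects. Those authors axiomatize three static notions: what the agent knows ($K$), what her evidence actually entails ($E$), and what is knowable ($\Box$). They close by defining an *effort* modality, written here $\langle\ast\rangle$, which evaluates a formula after further evidence has been gathered, and they propose its study.

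We prove the following about the resulting language $\mathcal L=\mathcal L_{E,K,\Box,[\ast]}$.

**Main Theorem.** *Over the class of all evidence interaction models:*

1. *The finitary system $\mathsf{EKK}^\ast$ of Section 3.2 is sound and strongly complete for $\mathcal L$.*
2. *No finite set of valid axiom schemes is complete for $\mathcal L$ with modus ponens and necessitation alone.*
3. *Satisfiability for $\mathcal L$ is decidable.*
4. *Satisfiability is not primitive recursive, already for $\Box$-free formulas.*

The effort modality comes from subset space logic [5]. Weiss and Parikh [15] gave an infinite axiomatization of knowledge and effort over spaces closed under intersection, and showed that it cannot be reduced to a finite one. Their language has neither $E$ nor $\Box$. Baltag, Özgün and Vargas Sandoval [3] treat knowledge, knowability, announcements and effort over topological spaces, where effort can be eliminated. Baltag, Gierasimczuk, Özgün, Vargas Sandoval and Smets [2] axiomatize effort over intersection spaces in a language with special observation variables and observation modalities.

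Our rule adapts the fresh-variable rules of [2, 3], but uses only the atoms and operators of $\mathcal L$. Its soundness needs a model-theoretic argument, since an evidence state is not determined by any set of worlds.

For decidability we use the backward algorithm for well-quasi-ordered systems [1]. Kruskal's theorem and lossy channel machines were applied to modal logics with expanding domains in [9], and Kruskal's theorem underlies the recent decision procedures for $\mathsf{IK4}$ and $\mathsf{IS4}$ [7, 10, 13]. Here the difficulty is that evidence states can be combined, so the finite structures to be searched are not trees. We show that the combinations can be arranged along a single chain, and that this suffices for a reduction to trees.

Section 2 fixes the syntax. Section 3 gives the semantics and proves parts 1 and 2. Section 4 proves parts 3 and 4, and Section 5 lists some remaining questions.

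## 2 Syntactic Preliminaries

The language $\mathcal L$ is generated by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid E\varphi\mid K\varphi\mid\Box\varphi\mid[\ast]\varphi,$$
where $p$ ranges over a countably infinite set of *atoms*. The duals of $E$, $K$, $[\ast]$ are $\hat E$, $\hat K$, $\langle\ast\rangle$, and $\bot$ abbreviates $p\wedge\neg p$ for a fixed $p$. The static system of [4] is
$$\mathsf{EKK}=\mathsf{S5}_K+\mathsf{KT}_E+\mathsf{S4}_\Box+(K\varphi\to E\varphi)+(K\varphi\to\Box\varphi).$$
It includes propositional logic, modus ponens and necessitation. We let its schemes range over all of $\mathcal L$.

The **relativization** $\varphi^p$ of $\varphi$ to an atom $p$ leaves atoms unchanged, commutes with the Boolean connectives, and satisfies
$$(K\varphi)^p=K(p\to\varphi^p),\quad (E\varphi)^p=E(p\to\varphi^p),\quad(\Box\varphi)^p=\Box\varphi^p,\quad([\ast]\varphi)^p=[\ast]\varphi^p .$$

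**Possibility forms**, a device of Goldblatt [11], are generated by
$$\eta::=\sharp\mid\varphi\wedge\eta\mid\hat K\eta\mid\hat E\eta .$$
We write $\eta(\alpha)$ for the result of replacing $\sharp$ by the formula $\alpha$.

## 3 Evidence Models for Effort

An **evidence interaction model** [4] is a tuple $(X,\mathcal E,\oplus,I,v)$. Here $X$ is a nonempty set of worlds, $(\mathcal E,\oplus)$ is a meet-semilattice of evidence states with order $\le$, and $v$ assigns a subset of $X$ to each atom. The maps $I_e:X\to2^X$, for $e\in\mathcal E$, satisfy
$$y\in I_e(x)\Rightarrow y\in I_e(y),\qquad I_{e\oplus f}(x)=I_e(x)\cap I_f(x).$$
Put $U_e=\{x:x\in I_e(x)\}$. Then $I_e(x)\subseteq U_e$ and $U_{e\oplus f}=U_e\cap U_f$.

Formulas are evaluated at **scenarios** $(x,e)$ with $x\in U_e$. Write $[\![\varphi]\!]^e=\{x\in U_e:(x,e)\models\varphi\}$. An atom $p$ is true at $(x,e)$ iff $x\in v(p)$, the Boolean clauses are standard, and
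$$\begin{array}{lcl}
(x,e)\models E\varphi&\text{iff}&I_e(x)\subseteq[\![\varphi]\!]^e,\\
(x,e)\models K\varphi&\text{iff}&U_e\subseteq[\![\varphi]\!]^e,\\
(x,e)\models\Box\varphi&\text{iff}&x\in U_f\subseteq[\![\varphi]\!]^e\text{ for some }f\le e,\\
(x,e)\models[\ast]\varphi&\text{iff}&(x,f)\models\varphi\text{ for all }f\le e\text{ with }x\in U_f.
\end{array}$$
These are the clauses of [4], since the states $f\le e$ are exactly those of the form $e\oplus e'$. Unless qualified, validity and satisfiability refer to all evidence interaction models.

**Example 1.** Let $X=\{x,y\}$, $v(p)=\{x\}$ and $\mathcal E=\{e,f\}$ with $f<e$. For both worlds $w$, let $I_e(w)=X$ and $I_f(w)=\{w\}$. Passing from $e$ to $f$ makes the evidence perfectly precise, although $U_f=U_e$. We have $(x,e)\models\neg Ep\wedge\neg\Box p\wedge\langle\ast\rangle Ep$. Deleting $f$ falsifies the last conjunct and changes the value of no effort-free formula at $(x,e)$. So effort is not definable in the static language.

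Suppose that $\mathcal S\subseteq2^X$ is nonempty and closed under binary intersection, and that $R$ is a reflexive relation on $X$. Taking $\mathcal E=\mathcal S$, $\oplus=\cap$ and $I_U(x)=R(x)\cap U$ gives an evidence interaction model, whose scenarios are the pairs $(x,U)$ with $x\in U\in\mathcal S$. We call it a **uniform model** $(X,\mathcal S,R,v)$. Finite models of this kind appear in [4, Section 5.1]. In a uniform model, unlike in Example 1, gaining evidence amounts to relativization.

**Lemma 1.** *In a uniform model with $v(p)=P\in\mathcal S$, for all $U\in\mathcal S$ and $x\in U\cap P$,*
$$(x,U)\models\varphi^p\quad\text{iff}\quad(x,U\cap P)\models\varphi .$$

*Proof.* By induction on $\varphi$. The atomic, Boolean, $K$ and $E$ cases are immediate from the definitions.

For $\Box$, if $V\in\mathcal S$ and $x\in V\subseteq[\![\varphi^p]\!]^U$, then $x\in V\cap P\subseteq[\![\varphi]\!]^{U\cap P}$. The converse holds because $[\![\varphi]\!]^{U\cap P}\subseteq[\![\varphi^p]\!]^U$.

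For $[\ast]$, the sets $W\in\mathcal S$ with $x\in W\subseteq U\cap P$ are exactly the sets $V\cap P$ with $V\in\mathcal S$ and $x\in V\subseteq U$. ∎

### 3.1 Reduction to Uniform Models

We show that every satisfiable formula has a uniform model. The proof passes through finite descriptions of the evidence states available at a single world. The same descriptions will yield decidability.

Fix a formula $\varphi_0$, and let $\Sigma$ be the set of subformulas of $\varphi_0$ and of $K\bot$. A **type** is a set $\tau\subseteq\Sigma$ that obeys the truth tables for the negations and conjunctions in $\Sigma$, and contains $\psi$ whenever it contains one of $E\psi$, $K\psi$, $\Box\psi$, $[\ast]\psi$.

Let $\mathcal R$ consist of the relation symbol $>$ and a symbol $G_\psi$ for each $\Box\psi\in\Sigma$. For $r\in\mathcal R$, write $r(u)=\{w:u\,r\,w\}$. A **template** is a finite nonempty set of nodes, with a labelling $\lambda$ by types, a subset $S$ called the **spine**, and a binary relation for each $r\in\mathcal R$, such that:

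- **(T1)** $u\,r\,w$ implies $u>w$, and $u\,r\,w>w'$ implies $u\,r\,w'$.
- **(T2)** The sets $r(u)\cap S$, as $r$ and $u$ vary, form a chain under inclusion.

A **diagram** is a template that also satisfies:

- **(D1)** $>$ is irreflexive, hence a strict partial order, and it orders $S$ linearly.
- **(D2)** Each $w\notin S$ has a **parent** $w^->w$ such that $u\,r\,w$ implies that either $u\,r\,w^-$, or $u=w^-$ and $r$ is $>$.

Note that (T2) follows from (T1) and (D1). The nodes of a diagram stand for evidence states, lower nodes being stronger. The relation $u\,G_\psi\,w$ records that $w$ witnesses $\Box\psi$ at $u$.

Following parents from a node $w$ leads to a first spine node $\hat w$, with $\hat w=w$ if $w\in S$. Hence a diagram has a greatest node. Any nonempty subset closed under $w\mapsto\hat w$ induces a diagram: by repeated use of (D2), the first retained node on the parent path serves as the new parent. We call these **subdiagrams**. Each ${\uparrow}s=\{u:u\ge s\}$ is a subdiagram, and each nonempty set $Y$ of nodes lies in a subdiagram with at most $2|Y|$ nodes.

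A diagram is **coherent** if:

- **(C1)** Whenever $u>w$, the types $\lambda(u)$ and $\lambda(w)$ contain the same atoms, and each $[\ast]\psi\in\lambda(u)$ belongs to $\lambda(w)$.
- **(C2)** Whenever $u\,G_\psi\,w$, we have $\Box\psi\in\lambda(u)$.

A coherent diagram faces three kinds of **challenge**. Each has finitely many **responses**, which are diagrams but need not be coherent.

1. **Effort.** The challenge names a node $t$ and a formula $[\ast]\psi\in\Sigma\setminus\lambda(t)$. A response adds a non-spine node $n$, labelled by any type omitting $\psi$. We put $u\,r\,n$ iff either $u\,r\,t$, or $u=t$ and $r$ is $>$.

2. **Combination.** A response adds a spine node $n$ with any label. For each old node $u$ we put $u>n$, and we put $u\,G_\psi\,n$ iff $\Box\psi\in\lambda(u)$.

3. **Shift.** The challenge names nodes $s\le t$ and a formula $\star\psi\in\Sigma\setminus\lambda(t)$, where $\star\in\{K,E,\Box\}$ and $s=t$ unless $\star=\Box$. A response is ${\uparrow}s$ with a new labelling $\lambda'$ such that $\psi\notin\lambda'(t)$ and, for all $u\ge s$:
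   - $\lambda(u)$ and $\lambda'(u)$ contain the same formulas $K\chi$;
   - if $\star=E$, then $E\chi\in\lambda(u)$ implies $\chi\in\lambda'(u)$.

A class $\mathcal W$ of coherent diagrams is **sustainable** if every challenge to a member of $\mathcal W$ has a response in $\mathcal W$.

**Theorem 2.** *The following are equivalent.*

(a) *$\varphi_0$ is satisfiable.*

(b) *Some sustainable class contains a one-node diagram whose label contains $\varphi_0$.*

(c) *$\varphi_0$ is satisfiable in a uniform model.*

*Proof.* Clearly (c) implies (a).

**(a) ⇒ (b).** Fix a model of $\varphi_0$. Say that a diagram is *realized* if there are a world $x$ and a map $f$ from nodes to evidence states such that:

- $x\in U_{f(u)}$ and $\lambda(u)=\{\psi\in\Sigma:(x,f(u))\models\psi\}$;
- $u>w$ implies $f(u)\ge f(w)$;
- $u\,G_\psi\,w$ implies $U_{f(w)}\subseteq[\![\psi]\!]^{f(u)}$.

Realized diagrams are coherent, and they include a one-node diagram as in (b). We check that each challenge has a realized response, with labels read off from the model.

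For effort, choose $f(n)\le f(t)$ with $(x,f(n))\models\neg\psi$. For combination, let $f(n)$ be the meet of all the $f(u)$ and of one witness for each $\Box\psi$ in each $\lambda(u)$.

For a shift, the failure of $\star\psi$ at $(x,f(t))$ provides $y\in U_{f(s)}$ with $(y,f(t))\models\neg\psi$, and with $y\in I_{f(s)}(x)$ if $\star=E$. These memberships pass to $f(u)$ for all $u\ge s$. So $y$ and the restriction of $f$ to ${\uparrow}s$ realize a response.

**(b) ⇒ (c).** Let $\mathcal W$ be the given class. We build a tree $X$ of worlds. Each world $x$ starts with a diagram $D^0_x\in\mathcal W$, and the root starts with the given one-node diagram.

Extend $D_x^0$ to a chain $D_x^0\subseteq D_x^1\subseteq\cdots$ in $\mathcal W$ by answering effort and combination challenges, using nodes not used anywhere else. Schedule the challenges so that combination occurs infinitely often and each effort challenge is eventually answered. Let $D_x$ be the union, with labelling $\lambda_x$. New nodes never lie above old ones, so each ${\uparrow}s$ is finite and does not change along the chain.

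For each shift challenge to any $D_x^i$, give $x$ a successor $y$ whose initial diagram is a response in $\mathcal W$. The nodes common to $D_x$ and $D_y$ form the set ${\uparrow}s$. This set is upward closed in both structures and carries the same relations in both.

Put $xRy$ iff $y=x$ or $y$ is a successor of $x$ created by a shift with $\star=E$. Let $x\in v(p)$ iff $p$ belongs to the labels of $D_x$, which is unambiguous by (C1). For each node $t$, let $U_t=\{x:t\in D_x\}$. We establish three facts.

*(i) The set ${\uparrow}t$, its relations, and the $K$-formulas in $\lambda_x(t)$ do not depend on $x\in U_t$.* Every world in $U_t$, except the one at which $t$ was introduced, inherits $t$ from its predecessor. So $U_t$ is connected in the tree, and the listed data agree at adjacent worlds.

*(ii) For $s,t\in D_x$, we have $U_s\subseteq U_t$ iff $s\le t$.* Right to left follows from (i). Conversely, $K\bot\notin\lambda_x(s)$, so some successor $y\in U_s$ shares exactly ${\uparrow}s$ with $x$. If $y\in U_t$, then $t\ge s$.

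*(iii) Each nonempty $U_s\cap U_t$ equals some $U_m$.* Let $x\in U_s\cap U_t$. We claim that $s$ and $t$ have a greatest lower bound $m_x$ in $D_x$. We may assume that they are incomparable. Combination supplies a spine node below both; let $m_x$ be the highest one. If a non-spine node is a common lower bound, then so is its parent, by (D2). Thus every common lower bound $w$ satisfies $w\le\hat w\le m_x$.

If $x,y\in U_s\cap U_t$ are adjacent, they share a set ${\uparrow}w$ containing $s$ and $t$. Both $m_x$ and $m_y$ lie in ${\uparrow}w$, and each is the greatest lower bound there, so $m_x=m_y$. An intersection of connected subsets of a tree is connected. Hence $m_x$ has a constant value $m$, and $U_s\cap U_t\subseteq U_m$. The reverse inclusion follows from (ii).

By (iii), the sets $U_t$ together with $\emptyset$ form the family $\mathcal S$ of a uniform model. We prove by induction on $\varphi\in\Sigma$ that, for $t\in D_x$,
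$$(x,U_t)\models\varphi\quad\text{iff}\quad\varphi\in\lambda_x(t).$$
The atomic and Boolean cases are immediate. By (ii), the members of $\mathcal S$ that contain $x$ and are included in $U_t$ are the $U_s$ with $s\le t$ in $D_x$. The case $[\ast]\psi$ therefore follows from (C1) and the effort challenges.

If $K\psi\in\lambda_x(t)$, then $\psi\in\lambda_y(t)$ for all $y\in U_t$, by (i). If $E\psi\in\lambda_x(t)$, then $\psi\in\lambda_y(t)$ for all $y\in R(x)\cap U_t$, by the definitions of type and shift. If either formula is absent from $\lambda_x(t)$, a shift supplies the required counterexample.

If $\Box\psi\in\lambda_x(t)$, a later combination adds a node $n$ with $t\,G_\psi\,n$. By (i), this relation holds in $D_y$ for every $y\in U_n$. So (C2) gives $\psi\in\lambda_y(t)$ for all these $y$, and $x\in U_n\subseteq[\![\psi]\!]^{U_t}$. If $\Box\psi\notin\lambda_x(t)$, then for every $s\le t$ in $D_x$ a shift supplies $y\in U_s$ with $\psi\notin\lambda_y(t)$, so $\Box\psi$ fails.

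In particular, $\varphi_0$ holds at the root world and its initial node. ∎

### 3.2 Soundness and Completeness for $\mathcal L_{E,K,\Box,[\ast]}$

The new rule allows a fresh atom to name a piece of evidence. Let $\mathrm{Obs}(p)$ be the set of formulas
$$K(p\to\Box p)\qquad\text{and}\qquad K[\ast]\big((p\wedge[\ast]\psi)\to\psi^p\big)\quad(\psi\in\mathcal L).$$
A **request** is a formula of the form $\neg[\ast]\varphi$ or $\Box\varphi$. Each request $\alpha$ asserts that some evidence exists, and $\alpha[p]$ says that $p$ provides it:
$$(\neg[\ast]\varphi)[p]=p\wedge\neg\varphi^p,\qquad(\Box\varphi)[p]=p\wedge K(p\to\varphi).$$
Define $\mathsf{EKK}^\ast=\mathsf{EKK}+\mathsf{S4}_{[\ast]}+\text{(Name)}$, where the rule is
$$\text{(Name)}\qquad\text{from }\vdash\theta\to\neg\eta(\alpha[p])\text{ infer }\vdash\neg\eta(\alpha).$$
Here $\alpha$ is a request, $\eta$ is a possibility form, $p$ does not occur in $\eta(\alpha)$, and $\theta$ is a finite conjunction of members of $\mathrm{Obs}(p)$.

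**Theorem 3.** *$\mathsf{EKK}^\ast$ is sound for evidence interaction models.*

*Proof.* For fixed $e$, the operator $K$ is the universal modality on $U_e$, and $E$ is the box of a reflexive relation on $U_e$. The operator $\Box$ is the interior for the basis $\{U_f:f\le e\}$. Finally, $[\ast]$ is the box of a preorder on scenarios. This covers everything except (Name).

Suppose $\eta(\alpha)$ is satisfiable. By Theorem 2, it holds at some $(x,U)$ in a uniform model. Following the diamonds in $\eta$ leads to a world $y$ with $(y,U)\models\alpha$. Choose $P\in\mathcal S$ with $y\in P\subseteq U$ witnessing $\alpha$, and reset $v(p)=P$.

Formulas without $p$ keep their values. We have $(y,U)\models\alpha[p]$, using Lemma 1 when $\alpha=\neg[\ast]\varphi$. Hence $(x,U)\models\eta(\alpha[p])$.

If $z\in V\cap P$ with $V\in\mathcal S$, then $V\cap P$ witnesses $\Box p$ at $(z,V)$. Moreover, $(z,V)\models[\ast]\psi$ implies $(z,V\cap P)\models\psi$, and so $(z,V)\models\psi^p$ by Lemma 1. Thus $\mathrm{Obs}(p)$ holds at every scenario, and the premise of the rule is not valid. ∎

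A set of formulas is *consistent* if no finite conjunction of its members is refutable in $\mathsf{EKK}^\ast$. Fix a consistent set $\Gamma$. Consistency and satisfiability are invariant under injective renaming of atoms. So we may assume that infinitely many atoms $o_0,o_1,\dots$ occur neither in $\Gamma$ nor in $\bot$. Let $\mathcal L_n$ consist of the formulas containing no $o_m$ with $m\ge n$.

A maximal consistent set is **witnessed** if, whenever it contains $\eta(\alpha)$ with $\alpha$ a request, it contains $\eta(\alpha[o_n])$ for some $n$.

**Lemma 4.** *There is a witnessed maximal consistent set $\Gamma^+\supseteq\Gamma$ that includes $\mathrm{Obs}(o_n)\cap\mathcal L_{n+1}$ for every $n$.*

*Proof.* List all pairs $(\eta_n,\alpha_n)$, allowing repetitions, so that $\eta_n(\alpha_n)\in\mathcal L_n$. We construct increasing sets $\Gamma_n\supseteq\Gamma$, with $\Gamma_n$ maximal consistent within $\mathcal L_n$.

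Given $\Gamma_n$, let $(\eta,\alpha)$ be $(\eta_n,\alpha_n)$ if $\eta_n(\alpha_n)\in\Gamma_n$, and $(\sharp,\Box\neg\bot)$ otherwise. In both cases $\eta(\alpha)\in\Gamma_n$. We claim that
$$\Gamma_n\cup(\mathrm{Obs}(o_n)\cap\mathcal L_{n+1})\cup\{\eta(\alpha[o_n])\}$$
is consistent. Otherwise $\vdash\theta\to\neg(\gamma\wedge\eta(\alpha[o_n]))$ for some $\gamma\in\Gamma_n$ and some conjunction $\theta$ from $\mathrm{Obs}(o_n)$. Applying (Name) to the form $\gamma\wedge\eta$ refutes $\gamma\wedge\eta(\alpha)$, a contradiction.

Extend the displayed set to $\Gamma_{n+1}$, and put $\Gamma^+=\bigcup_n\Gamma_n$. ∎

**Lemma 5.** *Let $x$ be a witnessed maximal consistent set, let $\star\in\{K,E\}$, and let $\hat\star\varphi\in x$. Then some witnessed maximal consistent set includes $\{\varphi\}\cup\{\psi:\star\psi\in x\}$.*

*Proof.* Starting from $\chi_0=\varphi$, we add conjuncts to obtain formulas $\chi_k$ with $\hat\star\chi_k\in x$. Treat each formula $\psi$ and each pair $(\eta,\alpha)$ at some stage.

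- For $\psi$, add $\psi$ or $\neg\psi$. By normality, one of these preserves the invariant.
- For $(\eta,\alpha)$, do nothing unless $\hat\star(\chi_k\wedge\eta(\alpha))\in x$. In that case $\hat\star(\chi_k\wedge\eta(\alpha[o_n]))\in x$ for some $n$, since $x$ is witnessed. Add $\eta(\alpha[o_n])$.

The set $y$ of formulas provably implied by some $\chi_k$ is maximal consistent, and $\hat\star\psi\in x$ for all $\psi\in y$. Hence $y\supseteq\{\psi:\star\psi\in x\}$. It also follows that if $\eta(\alpha)\in y$, then a witness was added at the stage for $(\eta,\alpha)$. ∎

Let $X$ consist of the witnessed maximal consistent sets with the same $K$-formulas as $\Gamma^+$. For $x\in X$, the set given by Lemma 5 is again in $X$, by $\mathsf{S5}_K$ and $K\varphi\to E\varphi$. Put $xRy$ iff $\{\psi:E\psi\in x\}\subseteq y$, and let $v(p)=\{x:p\in x\}$.

For finite $a\subseteq\mathbb N$, let $o_a=\bigwedge_{i\in a}o_i$ and $U_a=\{x\in X:o_a\in x\}$, so that $U_\emptyset=X$. With $\mathcal S$ the family of all $U_a$, we obtain a uniform model.

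Let $\varphi^a$ result from relativizing $\varphi$ successively to the atoms $o_i$, $i\in a$, in increasing order. Iterated relativization only inserts a string of antecedents under each $K$ and $E$. By replacement of equivalents, order and repetition therefore do not matter up to provable equivalence. Likewise $(\star\varphi)^a$ is provably equivalent to $\star(o_a\to\varphi^a)$ for $\star\in\{K,E\}$.

Lemma 4 supplies $\mathrm{Obs}(o_j)$ only for formulas free of the later atoms. The next lemma recovers the other instances that we need.

**Lemma 6.** *Let $\varphi\in\mathcal L_0$, $a\subseteq b$ and $x\in U_b$. If $[\ast]\varphi^a\in x$, then $[\ast]\varphi^b\in x$.*

*Proof.* Suppose $\psi\in\mathcal L_j$ and $o_j,[\ast]\psi\in x$. The member of $\mathrm{Obs}(o_j)$ for the formula $[\ast]\psi$ lies in $x$. With factivity and $[\ast]\psi\to[\ast][\ast]\psi$, it gives $[\ast]\psi^{o_j}\in x$. Iterating this in increasing order of indices yields:

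> (†) If $\psi\in\mathcal L_n$, all members of $c$ are at least $n$, $x\in U_c$ and $[\ast]\psi\in x$, then $[\ast]\psi^c\in x$.

It suffices to prove the lemma for $b=a\cup\{j\}$ with $j\notin a$. Split $a$ into the part $a'$ below $j$ and the part $c$ above $j$. Put $\psi=[\ast]\varphi^{a'}$, and let $\theta\in\mathcal L_{j+1}$ be $(o_j\wedge[\ast]\psi)\to\psi^{o_j}$.

By Lemma 4, $[\ast]\theta\in x$. So $\theta^c\in x$, by (†) and factivity. But $\theta^c$ is $(o_j\wedge[\ast][\ast]\varphi^a)\to[\ast]\varphi^b$, and its antecedent belongs to $x$. ∎

**Lemma 7.** *For $\varphi\in\mathcal L_0$ and $x\in U_a$, we have $(x,U_a)\models\varphi$ iff $\varphi^a\in x$.*

*Proof.* By induction on $\varphi$, for all $a$ at once. The atomic and Boolean cases are immediate, and Lemma 5 gives the cases for $K$ and $E$. Note that the members of $\mathcal S$ included in $U_a$ are the sets $U_b$ with $b\supseteq a$.

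If $[\ast]\varphi^a\in x$, then Lemma 6 gives $\varphi^b\in x$ whenever $b\supseteq a$ and $x\in U_b$. So $(x,U_a)\models[\ast]\varphi$. Otherwise $x$ contains $o_j\wedge\neg(\varphi^a)^{o_j}$ for some $j$, and then $(x,U_{a\cup\{j\}})\models\neg\varphi$.

If $\Box\varphi^a\in x$, then $x$ contains $o_j\wedge K(o_j\to\varphi^a)$ for some $j$. So $x\in U_{a\cup\{j\}}\subseteq[\![\varphi]\!]^{U_a}$.

Conversely, suppose $x\in U_b\subseteq[\![\varphi]\!]^{U_a}$. Then every member of $X$ contains $o_b\to\varphi^a$. By Lemma 5, $K(o_b\to\varphi^a)\in x$, whence $\Box(o_b\to\varphi^a)\in x$. The formulas $K(o_i\to\Box o_i)$ give $\Box o_b\in x$. Thus $\Box\varphi^a\in x$. ∎

**Corollary 8.** *$\mathsf{EKK}^\ast$ is strongly complete for evidence interaction models: every consistent set of formulas holds at some scenario.*

*Proof.* By Lemma 7, $(\Gamma^+,U_\emptyset)$ satisfies $\Gamma$. ∎

### 3.3 The Limits of Axiom Schemes

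We allow a scheme to contain letters standing for arbitrary formulas and letters standing for atoms only, as in $p\to[\ast]p$. A scheme is *valid* if all its instances are. The formula $\beta$ below is an analogue for $E$ of the axioms of Weiss and Parikh [15].

**Theorem 9.** *For every $k\ge1$, some valid formula of $\mathcal L$ cannot be derived by modus ponens and necessitation from the valid schemes with at most $k$ letters.*

*Proof.* Let $n>2^{4k}$. We define a Kripke frame $F$ for the four modalities. It has layers ordered by $r>a_i>c>d$ for $1\le i\le n$, with the $a_i$ pairwise incomparable. Points in different layers are distinct.

| Layer | Points | $E$-arrows, besides all loops |
|---|---|---|
| $r$ | $x,\ y_1,\dots,y_n,\ z_1,\dots,z_n$ | $x\to y_j$ and $y_j\to z_i$, for all $i,j$ |
| $a_i$ | $x,\ y^+,\ y^-,\ z_i$ | $x\to y^+$ and $y^+\to z_i$ |
| $c$ | $x,\ y$ | $x\to y$ |
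| $d$ | $y$ | none |

Each point has one of the *sorts* $x,y,z_1,\dots,z_n$, as its name indicates. The remaining relations are these.

- $K$ relates all points in the same layer.
- $\Box$ stays within layers. Sort $y$ sees sort $y$, sort $x$ sees sorts $x,y$, and sort $z_i$ sees sorts $z_i,x,y$.
- $[\ast]$ relates a point to itself and to all points of its sort in lower layers, except that $y_i$ does not see the point $y^+$ of layer $a_i$.

Let the atoms $p$ and $q_i$ hold at the points of sorts $y$ and $z_i$ respectively, and let all other atoms be false. Put $\psi_i=\hat Eq_i\wedge\bigwedge_{j\ne i}\neg\hat Eq_j$, and let $\beta$ be
$$\Big([\ast]\hat Ep\wedge\bigwedge_i\langle\ast\rangle E(p\to\psi_i)\Big)\to\hat E\Big(p\wedge\bigwedge_i\langle\ast\rangle\psi_i\Big).$$
This formula is valid. If its antecedent holds at $(w,e)$, let $f$ be the meet of witnesses for the $n$ effort diamonds. Then $I_f(w)$ contains a $p$-world, and that world witnesses the consequent.

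In $F$, the only point of sort $y$ satisfying $\psi_i$ is $y^+$ in layer $a_i$. So $\beta$ fails at the point $x$ of layer $r$. Modus ponens and necessitation preserve truth at all points of $F$. It remains to show that each instance of a valid scheme $\sigma$ with at most $k$ letters is true throughout $F$.

An instance assigns subsets of $F$ to the letters of $\sigma$, and atom letters receive unions of sorts. Since $n>2^{4k}$, two of the layers $a_i$ receive the same pattern of values. By symmetry, say these are $a_1$ and $a_2$. Their points $y^+$ generate isomorphic submodels for these letters. Let $F'$ add a $[\ast]$-arrow from $y_1$ to the point $y^+$ of $a_1$. Since $y_1$ already sees the point $y^+$ of $a_2$, the value of $\sigma$ is unchanged at every point.

We now build an evidence interaction model that maps onto $F'$. Its worlds are $x^\epsilon,y_j^\epsilon,z_j^\epsilon$, for $\epsilon\in\{0,1\}$ and $1\le j\le n$. Let $Y$ be the set of all $y_j^\epsilon$. The evidence states form the meet-semilattice whose order is generated by $r>a_i^\epsilon>c^\epsilon>d$. For $w\in U_e$, the set $I_e(w)$ consists of $w$ and its targets in the following table; for other $w$ it is empty.

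| State $e$ | $U_e$ | Arrows |
|---|---|---|
| $r$ | all worlds | each $x^\epsilon$ to all of $Y$; all of $Y$ to each $z_j^\epsilon$ |
| $a_i^\epsilon$ | $Y\cup\{x^\epsilon,z_i^\epsilon\}$ | $x^\epsilon\to y_1^\epsilon$; and $y_j^\epsilon\to z_i^\epsilon$ if $j\ne i$ or $j=1$ |
| $c^\epsilon$ | $Y\cup\{x^\epsilon\}$ | $x^\epsilon\to y_1^\epsilon$ |
| $d$ | $Y$ | none |

Meets of states correspond to intersections in both columns, as required.

Map scenarios to $F'$ by erasing superscripts, with two adjustments for the worlds in $Y$. At $a_i^\epsilon$, such a world goes to $y^+$ if it has an arrow to $z_i^\epsilon$, and to $y^-$ otherwise. At $c^\epsilon$ and $d$, it goes to $y$.

In this model, $\Box$ quantifies over the least $U_f$ containing the current world. That set is $U_d$, $U_{c^\epsilon}$ or $U_{a_i^\epsilon}$, for the worlds $y_j^\epsilon$, $x^\epsilon$ and $z_i^\epsilon$ respectively. Comparing the tables shows that, for each modality, the successors of a scenario map onto the successors of its image. In particular, the $[\ast]$-successors of $(y_j^\epsilon,r)$ cover $y^-$ in every layer $a_i$, through $a_i^{1-\epsilon}$, and cover $y^+$ exactly when $j\ne i$ or $j=1$. So the map is a surjective bounded morphism.

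Pull back the values of the letters along this map. Values of atom letters depend only on the world, so they can be assigned to atoms. Name each world by a further atom. Since the sets $U_e$ are distinct, Boolean combinations of these names and their $\hat K$-prefixed versions define every set of scenarios. The pulled-back assignment is thus given by an instance of $\sigma$, which is valid. Hence $\sigma$ holds throughout $F'$, and so throughout $F$. ∎

## 4 Decidability for $\mathcal L_{E,K,\Box,[\ast]}$

We decide condition (b) of Theorem 2, keeping $\varphi_0$ and $\Sigma$ fixed as in Section 3.1. All bounds below are computable uniformly in $\varphi_0$.

### 4.1 Maps Between Diagrams

A **homomorphism** of templates preserves labels and all relations, and sends spine nodes to spine nodes. We write $D\to M$ if one exists.

More generally, let $\ell$ assign a set of types to each node of a diagram $D$. An **$\ell$-map** from $D$ to a template $M$ is a map $h$ that preserves the relations and the spine and satisfies $\lambda_M(h(u))\in\ell(u)$ for all $u$. Homomorphisms are the case $\ell(u)=\{\lambda_D(u)\}$.

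By recursion from the bottom of $D$, let $C(u)$ be the set of nodes $m\in M$ such that:

- $\lambda_M(m)\in\ell(u)$, and $m\in S_M$ if $u\in S_D$;
- $r(m)\cap C(w)\ne\emptyset$ whenever $u\,r\,w$.

These are the nodes that simulate $u$. The first part of the next lemma is where the linearity of the spine is used. The second part uses a selection argument in the style of Fine [8].

**Lemma 10.** (a) *If every $C(u)$ is nonempty, there is an $\ell$-map from $D$ to $M$.*

(b) *Otherwise there is a set $Y\subseteq D$ such that no subdiagram containing $Y$ has an $\ell$-map to $M$, and $|Y|\le(|\mathcal R|N+1)^N$, where $N=2^{|M|}$.*

*Proof.* (a) For $w\in S_D$, condition (T2) lets us choose $h(w)\in C(w)$ lying in every set $r(m)$ that meets $C(w)$. For $w\notin S_D$, proceed downwards, choosing $h(w)\in C(w)$ with $h(w^-)>h(w)$. This is possible because $h(w^-)\in C(w^-)$.

We check that $u\,r\,w$ implies $h(u)\,r\,h(w)$, by downward induction on $w$. If $w\in S_D$, then $r(h(u))$ meets $C(w)$ and so contains $h(w)$. Otherwise (D2) applies. If $u=w^-$ and $r$ is $>$, we are done by the choice of $h(w)$. If $u\,r\,w^-$, then $h(u)\,r\,h(w^-)>h(w)$, and (T1) applies.

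(b) Let the *rank* of $u$ be $|\{C(w):w<u\}|$, which is at most $N$. For each $u$, each $r$, and each value taken by $C$ on $r(u)$, select a minimal node $w\in r(u)$ with that value. Since $r(u)$ is downward closed, no node below $w$ has the value $C(w)$. So $w$ has smaller rank than $u$.

Take $u_0$ with $C(u_0)=\emptyset$, and let $Y$ be the closure of $\{u_0\}$ under selection. Each node selects at most $|\mathcal R|N$ others, which gives the size bound. If $h$ is an $\ell$-map on a subdiagram containing $Y$, induction on rank gives $h(u)\in C(u)$ for all $u\in Y$. This is impossible for $u_0$. ∎

We use Kruskal's theorem [12] in the following form. On finite ordered trees over a finite alphabet, define $T\trianglelefteq a(T'_1,\dots,T'_m)$ recursively to hold if either

- $T\trianglelefteq T'_j$ for some $j$, or
- $T=a(T_1,\dots,T_k)$, and there are $j_1<\dots<j_k$ with $T_i\trianglelefteq T'_{j_i}$ for all $i$.

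Then every infinite sequence of trees has terms $T,T'$, in that order, with $T\trianglelefteq T'$.

**Lemma 11.** *Every infinite sequence of diagrams $D_0,D_1,\dots$ has $i<j$ with $D_i\to D_j$.*

*Proof.* List $\mathcal R$ as $r_1,\dots,r_k$. For a node $u$, let the letter $a_u$ record its label and whether it is on the spine. With one further letter $\bullet$, define
$$T(u)=a_u\big(T_{r_1}(u),\dots,T_{r_k}(u)\big),\qquad T_r(u)=\bullet\big(T(w_1),\dots,T(w_m)\big),$$
where $w_1,\dots,w_m$ lists $r(u)$.

Consider diagrams $D,D'$ and the sets $C(u)\subseteq D'$ for homomorphisms. We claim that $T(u)\trianglelefteq T(u')$ implies that some $u''\le u'$ lies in $C(u)$. We argue by upward induction on $u$.

After finitely many uses of the first clause for $\trianglelefteq$, the second clause applies to a subtree $T(u'')$ with $u''\le u'$ and $a_{u''}=a_u$. Both roots have $k$ children, so $T_r(u)\trianglelefteq T_r(u'')$ for each $r$. Hence, for each $w\in r(u)$, there is $w'\in r(u'')$ with $T(w)\trianglelefteq T(w')$. By induction some $w''\le w'$ lies in $C(w)$, and $w''\in r(u'')$ by (T1). So $u''\in C(u)$, proving the claim.

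Apply Kruskal's theorem to the trees of the greatest nodes of the $D_i$. For some $i<j$, the greatest node of $D_i$ has a nonempty set $C$ in $D_j$. Then so does every node of $D_i$, and Lemma 10(a) applies. ∎

For a set $B$ of diagrams, a template is **$B$-free** if no member of $B$ has a homomorphism into it.

**Lemma 12.** *From a finite set $B$ of diagrams one can compute a finite set $\mathcal T$ of $B$-free templates such that every $B$-free diagram has a homomorphism to a member of $\mathcal T$.*

*Proof.* It suffices to map each $B$-free diagram $D$ to a $B$-free template of computably bounded size, since we can then list all such templates.

Assume the members of $B$ are disjoint. For each of their nodes $p$, form $C(p)\subseteq D$ as for homomorphisms. For $u\in D$, put
$$\sigma(u)=\{p:u\in C(p)\},\qquad\sigma_r(u)=\bigcup_{w\in r(u)}\sigma(w),\qquad\sigma^+(u)=\sigma(u)\cup\sigma_>(u).$$
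The *profile* $\pi(u)$ records $\lambda(u)$, whether $u\in S_D$, the set $\sigma(u)$, and all the sets $\sigma_r(u)$. The number of possible profiles is computable from $B$ and $\Sigma$.

Let $M$ be the set of profiles of nodes of $D$, with the recorded labels and spine, and put
$$\pi(u)\ r\ \pi(w)\quad\text{iff}\quad\sigma^+(w)\subseteq\sigma_r(u).$$
Condition (T1) holds because $\sigma_r(u)\subseteq\sigma_>(u)\subseteq\sigma^+(u)$. Condition (T2) holds because the sets $\sigma^+(w)$, for $w\in S_D$, form a chain. The map $\pi$ is a homomorphism, by (T1) in $D$.

Suppose $h$ is a homomorphism from some $A\in B$ to $M$. We show by upward induction on $p\in A$ that $h(p)=\pi(u)$ implies $u\in C(p)$. The conditions on label and spine hold because the profile records them. If $p\,r\,q$ and $h(q)=\pi(w)$, then $q\in\sigma(w)\subseteq\sigma_r(u)$, so $r(u)$ meets $C(q)$.

Thus all $C(p)$ with $p\in A$ are nonempty, and $A\to D$ by Lemma 10(a). This contradicts the choice of $D$, so $M$ is $B$-free. ∎

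### 4.2 The Decision Procedure

Let $L_0$ be the class of incoherent diagrams. Let $L_{n+1}$ consist of $L_n$ and the coherent diagrams having a challenge all of whose responses lie in $L_n$. Each diagram has finitely many challenges and responses, so membership in $L_n$ is decidable, uniformly in $n$.

**Lemma 13.** *If $D\to D'$ and $D\in L_n$, then $D'\in L_n$.*

*Proof.* Homomorphisms preserve violations of (C1) and (C2), which settles $n=0$. For the inductive step, let $h:D\to D'$ with $D\in L_{n+1}$. We may assume that $D\notin L_n$ and that $D'$ is coherent.

Take a challenge to $D$ with all responses in $L_n$, and transfer it to $D'$ by applying $h$ to the nodes it names. Any response $Q'$ to the transferred challenge determines a response $Q$ to the original one with $Q\to Q'$:

- For effort and combination, give the new node of $Q$ the label of the new node of $Q'$, and map the former to the latter.
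- For a shift, $h$ maps ${\uparrow}s$ into ${\uparrow}h(s)$. Label ${\uparrow}s$ by $\lambda_{Q'}\circ h$.

Since $Q\in L_n$, induction gives $Q'\in L_n$. Hence $D'\in L_{n+1}$. ∎

**Lemma 14.** *One can compute numbers $k_n$ such that each $D\in L_n$ has a subdiagram in $L_n$ with at most $k_n$ nodes.*

*Proof.* Incoherence is witnessed by two nodes, so $k_0=4$ works. Suppose $k_n$ is known, and let $D\in L_{n+1}\setminus L_n$. Fix a challenge with all responses in $L_n$. We find a subdiagram $D'$ of bounded size for which the same challenge has all its responses in $L_n$.

*Effort or combination.* There are at most $2^{|\Sigma|}$ responses. In each, choose a subdiagram in $L_n$ with at most $k_n$ nodes. Take $D'$ containing all the old nodes so chosen, together with $t$ (for combination, an arbitrary node). This needs at most $2(1+2^{|\Sigma|}k_n)$ nodes. Each response for $D'$ is an induced substructure of the corresponding response for $D$, and contains its chosen subdiagram. By Lemma 13 it lies in $L_n$.

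*Shift.* Let $B$ list the members of $L_n$ with at most $k_n$ nodes, up to isomorphism. By Lemma 13 and the choice of $k_n$, a diagram lies outside $L_n$ iff it is $B$-free. Compute $\mathcal T$ by Lemma 12.

The conditions on a response constrain each node separately. So there is an $\ell$ such that the responses are exactly the relabellings of ${\uparrow}s$ with $\lambda'(u)\in\ell(u)$ for all $u$. There is no $\ell$-map $h$ from ${\uparrow}s$ to any $M\in\mathcal T$, since $\lambda_M\circ h$ would give a $B$-free response. Lemma 10 therefore supplies a set $Y_M\subseteq{\uparrow}s$ for each $M\in\mathcal T$.

Take a subdiagram $D'$ of ${\uparrow}s$ containing $s$, $t$ and all the $Y_M$, with at most $2(2+\sum_M|Y_M|)$ nodes. A $B$-free response for $D'$ would have a homomorphism to some $M\in\mathcal T$. This would be an $\ell$-map on $D'$, contrary to the choice of $Y_M$. So all responses lie in $L_n$.

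Let $k_{n+1}$ be the maximum of $k_n$ and the two size bounds, with $|Y_M|$ estimated by Lemma 10(b). ∎

**Theorem 15.** *Satisfiability of formulas of $\mathcal L$ in evidence interaction models is decidable.*

*Proof.* There is an $n$ with $L_{n+1}=L_n$. Otherwise choose $D_n\in L_{n+1}\setminus L_n$ for every $n$. Lemma 11 gives $i<j$ with $D_i\to D_j$. Then Lemma 13 gives $D_j\in L_{i+1}\subseteq L_j$, a contradiction.

By Lemmas 13 and 14, $L_{n+1}=L_n$ holds iff the two classes agree on diagrams with at most $k_{n+1}$ nodes. So such an $n$ can be found effectively.

The complement of this $L_n$ is sustainable. Conversely, induction on $m$ shows that every sustainable class is disjoint from every $L_m$. By Theorem 2, $\varphi_0$ is satisfiable iff some one-node diagram whose label contains $\varphi_0$ lies outside $L_n$. ∎

### 4.3 A Lower Bound

A **lossy channel machine** has finitely many states, including an initial state $q_0$ and some final states, and a channel holding a word over a finite alphabet. The channel is initially empty. A transition $(q,!a,q')$ appends $a$ to it. A transition $(q,?a,q')$ requires that $a$ occur in it, and deletes everything up to and including the first occurrence.

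Allowing letters to be lost at arbitrary moments gives the same reachable states, since losses can be postponed until a read needs them. Schnoebelen [14] proved that reachability for lossy channel systems is not primitive recursive, already with one channel. The same holds for reachability of a final state from an empty channel, since extra transitions can write the initial word and read the target word. By recording the parity of the number of steps in the state, we may assume that $q\neq q'$ in every transition.

**Theorem 16.** *Satisfiability of $\Box$-free formulas of $\mathcal L$ in evidence interaction models is not primitive recursive.*

*Proof.* Given a machine, let $b$ range over its letters and a new separator $\#$. Use an atom $q$ for each state, $d_\delta$ for each transition, $p_b$ for each $b$, and a further atom $z$. Put $P_b=\hat E(p_b\wedge E\neg z)$.

Let $\Theta$ be the conjunction of the following formulas:

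- $\neg q$, for each final state $q$;
- $d_\delta\to q'$, for each transition $\delta$ with target $q'$;
- for each $\delta=(q,!a,q')$,
$$q\to\Big(\hat Ed_\delta\wedge\bigwedge_b\Big(P_b\to E\big(d_\delta\to(P_b\wedge\langle\ast\rangle(P_a\wedge\langle\ast\rangle P_\#))\big)\Big)\Big);$$
- for each $\delta=(q,?a,q')$,
$$(q\wedge P_a)\to[\ast]\Big(P_\#\to[\ast]\Big(\hat Ed_\delta\wedge\bigwedge_b\big(P_b\to E(d_\delta\to P_b)\big)\Big)\Big).$$

The formula $\Phi=q_0\wedge P_\#\wedge K[\ast]\Theta$ is computable in polynomial time. We show that it is satisfiable iff no final state is reachable.

Suppose $(x_0,e)\models\Phi$. Then $\Theta$ holds at every scenario $(x,f)$ with $f\le e$. We claim that, for every reachable configuration $(q,a_1\cdots a_m)$, there are a $q$-world $x$ and states $e\ge e_0\ge\dots\ge e_{2m}$ such that $x\in U_{e_{2m}}$, each $(x,e_{2i})$ satisfies $P_\#$, and each $(x,e_{2i-1})$ satisfies $P_{a_i}$.

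This holds initially. For a step by $\delta$, the corresponding conjunct supplies a $d_\delta$-world $y\in I_{e_{2m}}(x)$. It lies in every $I_{e_j}(x)$ and satisfies $q'$. If $\delta$ writes $a$, then $y$ inherits all the formulas $P_b$ along the chain, and the chain extends by states for $P_a$ and $P_\#$. If $\delta$ reads the occurrence $a_i$, apply its conjunct at $e_{2i-1}$. Then $y$ inherits the formulas $P_b$ along $e_{2i},\dots,e_{2m}$. This proves the claim, so no final state is reachable.

Conversely, suppose no final state is reachable. We build a uniform model. Each finite run $\rho$ is a world, at which only the atoms for its last state and its last transition, if any, are true.

Suppose $\rho$ has written $a_1\cdots a_n$ in total and has deleted the first $k$ letters. Assign $\#$ to its positions $2k,2k+2,\dots,2n$, and assign $a_i$ to position $2i-1$ for $k<i\le n$. For each position $j$ assigned a symbol $b$, add a world $y_{\rho,j}$ satisfying only $p_b$ and a world $z_{\rho,j}$ satisfying only $z$.

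Let $R$ consist of all loops, the arrows from runs to their one-step extensions, and the arrows $\rho\to y_{\rho,j}\to z_{\rho,j}$. Let $\mathcal S$ be the chain $U_0\supseteq U_1\supseteq\cdots$, where $U_i$ contains all runs, the $y_{\rho,j}$ with $j\ge i$, and the $z_{\rho,j}$ with $j>i$. Then $(\rho,U_i)\models P_b$ iff position $i$ of $\rho$ is assigned $b$.

If $\rho$ ends in the source state of $\delta$, its only possible $d_\delta$-successor is its extension by $\delta$, because $q\ne q'$. A write preserves all assigned positions and assigns $a,\#$ to the next two. If some position is assigned $a$, then reading $a$ is possible, and it preserves all later positions. So $\Theta$ holds at all scenarios of runs. It holds trivially at the other scenarios. Hence $\Phi$ holds at the empty run and $U_0$. ∎

Theorem 3, Corollary 8, and Theorems 9, 15 and 16 together prove the Main Theorem.

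## 5 Further Work

Theorem 9 leaves room for an axiomatization by a natural infinite family of schemes, without (Name), as in [15]. We have not identified such a family. We also have no upper complexity bound to match Theorem 16.

Our results do not cover the belief modality of [4]. Combining it with effort first requires a choice of how the agent revises her conjecture when new evidence refutes it. The learning functions of [2] offer one such choice, and it would be interesting to know whether decidability survives their addition.

## References

[1] P. A. Abdulla, K. Čerāns, B. Jonsson and Y.-K. Tsay. General decidability theorems for infinite-state systems. *LICS*, 1996.

[2] A. Baltag, N. Gierasimczuk, A. Özgün, A. L. Vargas Sandoval and S. Smets. A dynamic logic for learning theory. *DALI 2017*, LNCS, pp. 35–54, 2018.

[3] A. Baltag, A. Özgün and A. L. Vargas Sandoval. Topo-logic as a dynamic-epistemic logic. *LORI*, 2017.

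[4] A. Bjorndahl and A. Özgün. Uncertainty about evidence. *TARK 2019*, EPTCS 297, pp. 68–81. arXiv:1907.09098.

[5] A. Dabrowski, L. S. Moss and R. Parikh. Topological reasoning and the logic of knowledge. *Annals of Pure and Applied Logic* 78, 1996. Extends [6].

[6] L. S. Moss and R. Parikh. Topological reasoning and the logic of knowledge. *TARK*, 1992.

[7] D. Fernández-Duque. Fine selection for intuitionistic modal logic: IK4 and IGL. arXiv:2609.27078, 2026.

[8] K. Fine. Logics containing K4, Part I. *Journal of Symbolic Logic* 39, 1974.

[9] D. Gabelaia, A. Kurucz, F. Wolter and M. Zakharyaschev. Non-primitive recursive decidability of products of modal logics with expanding domains. *Annals of Pure and Applied Logic* 142, 2006.

[10] M. Girlando, R. Kuznets, S. Marin and L. Straßburger. A decision procedure for intuitionistic modal logic IS4 (and IK4). arXiv:2609.24922, 2026.

[11] R. Goldblatt. *Axiomatising the Logic of Computer Programming*. LNCS 130, Springer, 1982.

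[12] J. B. Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. *Transactions of the American Mathematical Society* 95, 1960.

[13] M. Piazza. A Kruskal decision procedure for intuitionistic modal logic IK4. arXiv:2608.10283, 2026.

[14] Ph. Schnoebelen. Verifying lossy channel systems has nonprimitive recursive complexity. *Information Processing Letters* 83, 2002.

[15] M. A. Weiss and R. Parikh. Completeness of certain bimodal logics for subset spaces. *Studia Logica* 71, 2002.
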